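# Critical points of the link and efficient estimation of the error distribution in high-dimensional Gaussian single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many covariates a single-index model can have before root-$n$ estimation of its error distribution breaks down. The covariates are Gaussian with unknown mean and dispersion. The link is unknown, non-constant and infinitely differentiable, with derivatives of at most exponential growth. The errors have bounded variance and Fisher information. The answer depends on the shape of the link. If the link has a critical point, then for every $\gamma<1$ the error distribution function can be estimated efficiently from $n$ observations on $n^\gamma$ covariates. If its derivative has no zeros and decays at most exponentially, efficient estimation is possible for $\gamma<1/3$. For $1/3<\gamma<1$ the minimax rate over a sufficiently large class of such errors is then $n^{-3(1-\gamma)/4+o(1)}$, even if the link is known. One construction gives all the upper bounds. It is a weighted deconvolution whose weights concentrate, at high frequencies, on observations with estimated index near a critical point.

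*Key words and phrases.* Berkson error; growing dimension; stationary phase; weighted deconvolution.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ from the single-index model

$$Y=\varrho(S)+\varepsilon,\qquad S=\theta^\top(X-\mu). \tag{1.1}$$

Here $X$ is a $p$-dimensional covariate with mean $\mu$, and the link $\varrho$ and the vector $\theta$ are unknown. The error $\varepsilon$ is centered and independent of $X$. It has distribution function $F$, density $f$ and characteristic function $\chi$. An estimator $\hat{\mathbb F}_n$ of $F$ is efficient if

$$\sup_{t\in\mathbb R}\big|\hat{\mathbb F}_n(t)-F(t)-\mathbb Z_n(t)\big|=o_p(n^{-1/2}),\qquad \mathbb Z_n(t)=\frac1n\sum_{j=1}^n\big(\mathbf 1[\varepsilon_j\le t]-F(t)+f(t)\varepsilon_j\big). \tag{1.2}$$

This expansion is optimal even when the regression function is known up to an additive constant; see Example 6.4 in Klaassen and Putter (2005).

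Expansions of this kind for nonparametric regression are due to Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2007, 2009) and Neumeyer and Van Keilegom (2010), among others. Koul, Müller and Schick ("KMS" 2017) treat model (1.1) with fixed $p$. They keep only the residuals whose estimated index lies in an interval, and they obtain a weighted version of (1.2).

The purpose of a single index is to accommodate many covariates, so one would like to know how large $p$ may be. Results for linear models are discouraging. Chen and Lockhart (2001) obtain the classical limit for least squares residuals when $p^3\log^2p/n\to0$. Portnoy (1986) and Mammen (1996) show that the residual empirical process in general acquires a bias once $p$ reaches the order $n^{1/2}$. We know of no efficiency result for $F$ in (1.1) with an unknown link and $p$ close to $n$.

We show that nonlinearity of the link can remove the obstruction. Suppose that the covariates are Gaussian, the link is smooth in the sense of (R1) below, and the errors have bounded variance and Fisher information. If $\varrho'$ vanishes at even one point, then (1.2) is attainable for $p\le n^\gamma$ with any $\gamma<1$. For the links $s$, $s+s^3$ and $1/(1+e^{-s})$, on the other hand, no estimator is uniformly root-$n$ consistent when $p=\lfloor n^\gamma\rfloor$ and $\gamma>1/3$.

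Our starting point is a feature that KMS exploit: because $\varepsilon$ is independent of $X$, observations can be weighted by their estimated index without changing the target $F$. We let these weights depend on frequency. Let $Z$ be an estimated index whose coefficients come from a separate part of the sample. For Gaussian $X$, and conditionally on that part,

$$Y=g(Z+\sigma W)+\varepsilon, \tag{1.3}$$

where $g$ is $\varrho$ after an affine change of variable, and $W$ is an unobserved standard normal variable independent of $(Z,\varepsilon)$. Hence

$$E[e^{i\omega Y}\mid Z]=\chi(\omega)M(\omega,Z),\qquad M(\omega,z)=E\,e^{i\omega g(z+\sigma W)}.$$

This is a linear regression with coefficient $\chi(\omega)$. Its effective sample size is $nD(\omega)$, where $D(\omega)=E|M(\omega,Z)|^2$. Two examples motivate what follows. In both, $\tau^2$ is the conditional variance of $S$ given $Z$.

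**Example 1.** For $\varrho(s)=s$ we have $D(\omega)=e^{-\omega^2\tau^2}$. Frequencies much above $1/\tau$ are lost. Under finite Fisher information they can contribute an amount of order $\tau^{3/2}$ to $F$. With $\tau^2$ of order $p/n$, this suggests a barrier at $p=n^{1/3}$.

**Example 2.** For $\varrho(s)=s^2$ we have $D(\omega)=(1+4\omega^2\tau^2(2-\tau^2))^{-1/2}$. The decay is slow because an error in the index hardly affects the response near $s=0$. Recovering all frequencies between $1/\tau$ and $n$ adds a variance of order

$$\frac1n\int_{1/\tau}^{n}\frac{d\omega}{\omega^2D(\omega)}=O\Big(\frac{\tau\log n}{n}\Big).$$

This is negligible whenever $\tau$ is a negative power of $n$.

Let $\hat g$ and $\hat\sigma$ be estimators of $g$ and $\sigma$, let $J$ index $N$ observations not used for them, and let $\varphi$ be the standard normal density. Put

$$\hat M_j(\omega)=\int e^{i\omega\hat g(Z_j+\hat\sigma w)}\varphi(w)\,dw,\qquad \hat D(\omega)=\frac1N\sum_{j\in J}|\hat M_j(\omega)|^2,$$

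$$\hat\chi(\omega)=\frac1{N\hat D(\omega)}\sum_{j\in J}\overline{\hat M_j(\omega)}\,e^{i\omega Y_j},\qquad \hat b=\frac1N\sum_{j\in J}\Big(Y_j-\int\hat g(Z_j+\hat\sigma w)\varphi(w)\,dw\Big).$$

With a cut-off $\hat T$, our estimator is

$$\hat{\mathbb F}_n(t)=\frac12-\frac1\pi\int_0^{\hat T}\operatorname{Im}\big[e^{-i\omega(t+\hat b)}\hat\chi(\omega)\big]\frac{d\omega}\omega,\qquad |t|\le n. \tag{1.4}$$

It is set to zero for $t<-n$ and to one for $t>n$. It does not need to be told whether there is a critical point, or where.

**Remark 1.1.** Several ingredients are borrowed. The form of $\hat\chi$ is that of Delaigle and Meister (2008) for deconvolution with known heteroscedastic errors. Formula (1.4) uses the inversion of Gil-Pelaez (1951). Dattner, Goldenshluger and Juditsky (2011) apply this inversion in deconvolution and identify the decay $\omega^{-1/2}$ of the noise characteristic function as the border of the root-$n$ regime. Example 2 lies on that border. The same singularity slows down the convolution estimators of Schick and Wefelmeyer (2009). Model (1.3) is a Berkson model; see Delaigle, Hall and Qiu (2006). Bellec (2022) estimates the error of a fitted index in high dimensions, and Sawaya, Uematsu and Imaizumi (2024) deconvolve this error to estimate the link. The new point here is that critical points of an unknown link can be exploited with no loss of efficiency.

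Section 2 completes the construction and states the results. Section 3 applies them to goodness-of-fit testing. Section 4 studies the preliminary estimators, and Section 5 the weights near a critical point. The upper bounds are proved in Section 6 and the lower bound in Section 7.

## 2. Main Results

We first specify the ingredients of (1.4). Given $\gamma\in(0,1)$, fix a number $\kappa$ with

$$0<\kappa<\min\{(1-\gamma)/2,\ 2/5\}$$

and an integer $q\ge4/\kappa$. Set

$$\tau_n=n^{-\kappa},\quad h=\tau_n^{1/8},\quad t_n=(\log\log n)^{1/2},\quad T_n=n^{1/3}\log n,\quad m=\lfloor n/\log n\rfloor .$$

The first $5m$ observations form five training blocks of size $m$.

*The index.* Blocks 1 to 3 yield an affine function $L$ such that $L(X)$ approximates $\pm S$. It is constructed in Lemma 4.1. For $j>3m$ put

$$Z_j=L(X_j)+\tau_n\xi_j,$$

where the $\xi_j$ are independent standard normal variables generated by the statistician. The added noise keeps $\sigma$ of exact order $\tau_n$.

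*The regression on the index.* Let $I_n$ be the union of the cells $[lh,(l+1)h)$, $l\in\mathbb Z$, that meet $[-t_n-1,t_n+1]$. On each of these cells fit a polynomial of degree $q$ by least squares to the pairs $(Z_j,Y_j)$ of block 4. Call the resulting function $\hat r$, and let it vanish off $I_n$. Its derivatives are taken cell by cell.

*The scale and the link.* Put $\psi=\hat r'\mathbf 1_{[-t_n,t_n]}$. In block 5, regress $V_j=\psi(Z_j)Y_j$ on $(1,Z_j)$ and on $(1,X_j,\xi_j)$. Call the residual sums of squares $R_1$ and $R_2$. Define

$$\hat\Gamma=\frac1m\Big(R_1-\frac{m-3}{m-p-2}R_2\Big),\qquad \hat\sigma=\frac{\max(\hat\Gamma,0)^{1/2}}{m^{-1}\sum_j\psi^2(Z_j)},\qquad \hat g=\sum_{0\le2k\le q}\frac{(-\hat\sigma^2/2)^k}{k!}\,\hat r^{(2k)},$$

where the sum in $\hat\sigma$ runs over block 5. The statistic $\hat\Gamma$ is a degrees-of-freedom adjustment as in the adjusted $R^2$.

*The remaining choices.* Take $J=\{j>5m:|Z_j|\le t_n\}$. Let $\hat T$ be the largest $T\le T_n$ such that

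$$\hat D(\omega)\ge\frac1{(1+\omega\tau_n)\log n},\qquad 0\le\omega\le T. \tag{2.1}$$

If any of these quantities is undefined, set $\hat{\mathbb F}_n=0$.

We use the following conditions.

**(G)** $X$ is normal with mean $\mu$ and positive definite dispersion matrix $\Sigma$. Moreover, $\theta^\top\Sigma\theta=1$ and $p\le n^\gamma$.

**(F)** The density $f$ belongs to the class $\mathscr F_B$ of absolutely continuous densities with mean zero, variance at most $B$, and $\int f'^2/f\le B$.

**(R1)** The link is non-constant and infinitely differentiable. For each $k\ge0$ there is a $C_k$ with $|\varrho^{(k)}(s)|\le C_ke^{C_k|s|}$ for all $s$.

**(R2)** There is a point $s_0$ with $\varrho'(s_0)=0$.

**(R3)** There is a $C$ with $|\varrho'(s)|\ge e^{-C(1+|s|)}$ for all $s$.

The link and the numbers $\gamma$ and $B$ are fixed. The quantities $p,\mu,\Sigma,\theta$ and $f$ may change with $n$, so the results are uniform in them. We assume no sparsity and no bounds on the eigenvalues of $\Sigma$. The normalization in (G) makes $S$ standard normal.

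Compared with KMS, we ask more of the design and of the smoothness of the link, and one moment less of the errors. Gaussian designs with unknown mean and dispersion are among those mentioned in their Remark 1.1.

Conditions (R2) and (R3) exclude each other. Every non-monotone smooth link satisfies (R2), and so does $s^3$. The critical point may be degenerate to any order. The linear, logistic, arctangent and exponential links satisfy (R3). Every non-constant polynomial satisfies (R1) and exactly one of (R2) and (R3).

Our main result is the following.

**Theorem 2.1.** *Let $0<\gamma<1$, and suppose (G), (F), (R1) and (R2) hold. Then the estimator (1.4) satisfies the efficient expansion (1.2).*

Without a critical point the same estimator behaves as follows.

**Theorem 2.2.** *Let $0<\gamma<1$, and suppose (G), (F) and (R1) hold. Then, for some constant $C$,*

$$\sup_{t\in\mathbb R}\big|\hat{\mathbb F}_n(t)-F(t)-\mathbb Z_n(t)\big|=o_p(n^{-1/2})+O_p(n^{-3\kappa/2}\log^Cn).$$

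*In particular, (1.2) holds if $\gamma<1/3$ and $\kappa$ is chosen larger than $1/3$. If $\gamma\ge1/3$ and $\eta>0$, a suitable $\kappa$ gives $\sup_t|\hat{\mathbb F}_n(t)-F(t)|=O_p(n^{-3(1-\gamma)/4+\eta})$.*

Under (R3) this exponent cannot be improved.

**Theorem 2.3.** *Suppose (R1) and (R3) hold, and $X$ is standard normal in dimension $p=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$. There is an absolute constant $B_0$ such that, for all $B\ge B_0$ and $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{\|\theta\|=1,\ f\in\mathscr F_B}P\big(|\tilde F-F(0)|\ge n^{-3(1-\gamma)/4-\eta}\big)\ge\frac12 .$$

*The infimum is over all estimators of $F(0)$. They may be randomized and may use knowledge of $\varrho$.*

**Remark 2.1.** Take $p=\lfloor n^{0.9}\rfloor$. For the unknown link $s^3$, the function $F$ can be estimated efficiently. For the link $s^3+s$, even if it is known, the best rate is $n^{-0.075+o(1)}$. The theorems are therefore not uniform in the link.

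**Remark 2.2.** We do not treat non-Gaussian designs or $p$ of order $n$. Efficiency at $\gamma=1/3$ under (R3) is left open. So is the optimal rate for $\gamma>1/3$ when the link satisfies neither (R2) nor (R3), as happens for the probit link.

## 3. An application

Consider testing $H_0:F=F_0$, where $F_0$ has a density in $\mathscr F_B$. A statistician who observed the errors up to a common shift could use

$$K_n^*=n^{1/2}\sup_t\Big|\frac1n\sum_{j=1}^n\mathbf 1[\varepsilon_j-\bar\varepsilon\le t]-F_0(t)\Big|,$$

where $\bar\varepsilon$ is the average error. Its feasible counterpart is $K_n=n^{1/2}\sup_t|\hat{\mathbb F}_n(t)-F_0(t)|$.

**Corollary 3.1.** *Under the assumptions of Theorem 2.1, $K_n-K_n^*=o_p(1)$ for every sequence of error densities in $\mathscr F_B$.*

*Proof.* For $f\in\mathscr F_B$ the Cauchy–Schwarz inequality gives

$$\|f\|_\infty\le\int|f'|\le B^{1/2},\qquad \int f'^2\le B^{3/2}. \tag{3.1}$$

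These densities are thus uniformly bounded and uniformly Hölder with exponent $1/2$. The average in $K_n^*$ is the empirical distribution function of the errors at $t+\bar\varepsilon$. By asymptotic equicontinuity of the uniform empirical process it satisfies (1.2). So does $\hat{\mathbb F}_n$. $\square$

Critical values can therefore be simulated from location samples with law $F_0$. They do not involve $\varrho,\theta,\mu,\Sigma$ or $p$. The test has the same limiting level and local power within $\mathscr F_B$ as the test based on $K_n^*$.

## 4. Properties of the preliminary estimators

In Sections 4 to 6 we assume (G), (F) and (R1), and we take $n$ large. The letters $c$ and $C$ denote positive constants that depend only on $\varrho,B,\gamma,\kappa$ and $q$. We write $\tilde O(b_n)$ for a quantity bounded by $b_n\log^Cn$, and $\tilde O_p(b_n)$ if such a bound holds with probability tending to one.

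**Lemma 4.1.** *There is an affine function $L$, computed from blocks 1 to 3, such that with probability tending to one*

$$\min_\pm E\big[(L(X)\mp S)^2\mid L\big]\le\tau_n^2. \tag{4.1}$$

*Proof.* Standardize $X$ with the sample mean and sample dispersion matrix of block 1. Since $p/m\to0$, with probability tending to one the standardized covariate has a mean of length at most one and a dispersion matrix with eigenvalues in $[1/2,2]$. Condition on such a block 1 and call the standardized covariate $X$ again. Then $S=v^\top X+v_0$ for some $(v,v_0)$ of length at most 2.

The regression function of $\arctan Y$ is $G(S)$, where $G=H\circ\varrho$ and $H(y)=E\arctan(y+\varepsilon)$. By Jensen's inequality, $H'(y)\ge(1+y^2+B)^{-1}$. As $\varrho$ is not constant, $\operatorname{Var}G(S)\ge c$.

Fix an integer $k\ge2/\gamma$ and let $a_n=2(\log n)^{1/2}$. Consider the functions on $[-a_n,a_n]$ that are bounded by 2 and whose first $k$ derivatives are bounded by $n$. By (R1) they include $G$. By Theorem 2.7.1 in van der Vaart and Wellner (1996), they contain a sup-norm $1/n$-net of log-cardinality $O(a_nn^{2/k})$. Extend its members $u$ by zero. Let $(v',v_0')$ range over an $n^{-3}$-net of the ball of radius 2 in $\mathbb R^{p+1}$, of log-cardinality $O(p\log n)$.

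The functions $u(v'^\top x+v_0')$ form a family of $K$ functions with $\log K=\tilde O(n^\gamma)$. For the nearest members of the two nets, write $S'=v'^\top X+v_0'$. Then $E(S-S')^2=O(n^{-6})$, and $|u(S')-G(S)|\le1/n+n|S-S'|$ outside an event of probability $O(1/n)$. So the family approximates $G(S)$ with mean squared error $O(1/n)$.

Select a member by least squares for $\arctan Y$ on block 2. For bounded responses and $K$ bounded candidates, the expected squared error of this choice is at most twice the smallest error plus $C(1+\log K)/m$; see Theorem 7.1 in Györfi, Kohler, Krzyżak and Walk (2002). The selected function thus has squared error $\tilde O_p(n^{\gamma-1})$.

Let $\rho$ be the correlation of $S$ with the selected linear form, taken as zero if that form is constant. Let $c_l$ be the coefficients of $G$ in the orthonormal Hermite basis. Every function of the linear form approximates $G(S)$ with squared error at least

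$$\sum_{l\ge1}c_l^2(1-\rho^{2l})\ge(1-\rho^2)\operatorname{Var}G(S).$$

Hence $1-\rho^2=\tilde O_p(n^{\gamma-1})=o_p(\tau_n^2)$. Let $L$ be the linear form standardized by its sample mean and standard deviation in block 3. Estimating these two numbers adds a mean squared error $O_p(1/m)=o_p(\tau_n^2)$. $\square$

**Remark 4.1.** The search in this proof is not computationally efficient, but any $L$ with property (4.1) will do. If $E\varrho'(S)\ne0$, the population least squares slope is a nonzero multiple of $\theta$ (Brillinger, 1982), and the sample slope can replace the search.

From now on we condition on blocks 1 to 3 and assume (4.1). All bounds below are uniform over such $L$. Replacing $(S,\varrho)$ by $(-S,\varrho(-\,\cdot))$ if necessary, we have $E(Z-S)^2\le2\tau_n^2$ for $Z=L(X)+\tau_n\xi$.

The pair $(S,Z)$ is Gaussian. Therefore

$$S=\alpha+\beta Z+\tau W$$

with $W$ standard normal and independent of $(Z,\varepsilon)$. The numbers $EZ$, $\operatorname{Var}Z-1$, $\alpha$ and $\beta-1$ are $O(\tau_n)$. Moreover,

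$$2\tau_n^2\ge\tau^2=1-\frac{\operatorname{Cov}(S,L(X))^2}{\operatorname{Var}Z}\ge1-\frac{\operatorname{Var}L(X)}{\operatorname{Var}Z}=\frac{\tau_n^2}{\operatorname{Var}Z}.$$

Thus (1.3) holds with $g(z)=\varrho(\alpha+\beta z)$ and $\sigma=\tau/\beta$, and both $\tau$ and $\sigma$ are of exact order $\tau_n$. Put

$$r(z)=E[Y\mid Z=z]=Eg(z+\sigma W),\qquad \delta_n=h^{-1}n^{-1/2}.$$

Since $\kappa<2/5$, we have $\delta_n\le\tau_n$. On $I_n$, each derivative of $g$ and $r$ is $\tilde O(1)$, and the density of $Z$ is at least $1/\log n$.

**Lemma 4.2.** *For $0\le k\le q$ we have $\sup_{I_n}|\hat r^{(k)}-r^{(k)}|=\tilde O_p(h^{-k}\delta_n)$.*

*Proof.* For a cell $A$ with left endpoint $z_A$, let $\pi_A=P(Z\in A)\ge h/\log n$. Let $e_A(z)$ be the vector with entries $\mathbf 1_A(z)((z-z_A)/h)^k$, $0\le k\le q$. With sums over block 4, put

$$G_A=\frac1{m\pi_A}\sum_je_A(Z_j)e_A(Z_j)^\top,\qquad v_A=\frac1{m\pi_A}\sum_je_A(Z_j)(Y_j-r(Z_j)).$$

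The density of $Z$ varies by a factor $1+o(1)$ on each cell. So $EG_A$ converges, uniformly in $A$, to the Hilbert matrix, which is positive definite. Also $Ev_A=0$.

All entries of $G_A$ and $v_A$ have variance $\tilde O(1/(nh))$, and there are $\tilde O(1/h)$ cells. Summing the variances shows that $\max_A(\|G_A-EG_A\|+\|v_A\|)=\tilde O_p(\delta_n)$.

Let $P_A$ be the Taylor polynomial of $r$ of degree $q$ at $z_A$. On $A$ we have $|r^{(k)}-P_A^{(k)}|=\tilde O(h^{q+1-k})$, and $h^{q+1}\le n^{-1/2}$. The coefficient vector of $\hat r-P_A$ in the basis $e_A$ is therefore $G_A^{-1}(v_A+\tilde O_p(h^{q+1}))=\tilde O_p(\delta_n)$, uniformly in $A$. Each differentiation costs a factor of order $1/h$. $\square$

The next lemma implies that $\sigma^2$ is estimated at a rate faster than $n^{-1/2}$. This is why estimating it costs no efficiency.

**Lemma 4.3.** *We have $\hat\sigma-\sigma=\tilde O_p(n^{-1/2})$.*

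*Proof.* Condition also on block 4. By Lemma 4.2 we may assume that $|\psi-r'|=\tilde O(\delta_n/h)$ on $[-t_n,t_n]$. Then $\Lambda=E[\psi(Z)r'(Z)]$ tends to $E\varrho'(S)^2>0$, and

$$\frac1m\sum_j\psi^2(Z_j)=\Lambda+\tilde O_p(h^{-2}n^{-1/2}). \tag{4.2}$$

Gaussian integration by parts in $W$ gives $E[\psi(Z)YW]=\sigma\Lambda$.

Let $R_*$ be the residual sum of squares from regressing $V_j$ on $(1,Z_j,W_j)$. The variables $(1,X,\xi)$ span the same space as $(1,Z,W)$ together with $p-1$ further standard normal variables, independent of each other and of $(Z,W,\varepsilon)$. Given the $(Z_j,W_j,\varepsilon_j)$, the projections of these further regressors span a uniformly distributed $(p-1)$-dimensional subspace of the $(m-3)$-dimensional residual space.

Consequently $R_2/R_*$ has the beta distribution with parameters $(m-p-2)/2$ and $(p-1)/2$, or equals one if $p=1$. Its mean is $(m-p-2)/(m-3)$ and its variance is at most $2p/(m-3)^2$. Since $R_*\le\sum_jV_j^2=\tilde O_p(m)$,

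$$\hat\Gamma=(R_1-R_*)/m+\tilde O_p(p^{1/2}/n).$$

Let $\mathbf V$ and $\mathbf W$ be the vectors of the $V_j$ and $W_j$, and let $\mathbf W^\perp$ be the residual of $\mathbf W$ after regression on $(1,Z_j)$. Then

$$R_1-R_*=\langle\mathbf V,\mathbf W^\perp\rangle^2/\|\mathbf W^\perp\|^2,\qquad \|\mathbf W-\mathbf W^\perp\|=O_p(1).$$

By Chebyshev's inequality, $\langle\mathbf V,\mathbf W^\perp\rangle/m=\sigma\Lambda+\tilde O_p(n^{-1/2})$ and $\|\mathbf W^\perp\|^2/m=1+\tilde O_p(n^{-1/2})$. As $p\le n\tau_n^2$, we arrive at

$$\hat\Gamma=\sigma^2\Lambda^2+\tilde O_p(\tau_nn^{-1/2}).$$

Since $\sigma\Lambda\ge c\tau_n$, it follows that $\max(\hat\Gamma,0)^{1/2}=\sigma\Lambda+\tilde O_p(n^{-1/2})$. Now use (4.2) and $\sigma h^{-2}\to0$. $\square$

**Proposition 4.1.** *We have*

$$\sup_{|z|\le t_n}\int\big(g(z+\sigma w)-\hat g(z+\hat\sigma w)\big)^2\varphi(w)\,dw=\tilde O_p(\delta_n^2).$$

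*Proof.* The function $x\mapsto Eg(z+x^{1/2}W)$ has $k$-th derivative $2^{-k}Eg^{(2k)}(z+x^{1/2}W)$. Expanding it about $x=\sigma^2$ and evaluating at $x=0$ gives, on $I_n$,

$$g=\sum_{0\le2k\le q}\frac{(-\sigma^2/2)^k}{k!}\,r^{(2k)}+\tilde O(\sigma^{q+1}).$$

Lemmas 4.2 and 4.3 and $\tau_n\le h$ now yield $\sup_{I_n}|\hat g-g|=\tilde O_p(\delta_n)$. In particular $\|\hat g\|_\infty=\tilde O_p(1)$.

Let $|z|\le t_n$. When $\sigma,\hat\sigma\le1$, condition (R1) gives

$$|g(z+\sigma w)-g(z+\hat\sigma w)|\le C|\hat\sigma-\sigma|\,|w|\,e^{C(t_n+|w|)}.$$

The difference $(g-\hat g)(z+\hat\sigma w)$ is $\tilde O_p(\delta_n)$ uniformly over $\hat\sigma|w|\le1$. With probability tending to one, the remaining $w$ have Gaussian measure at most $2\exp(-c/\tau_n^2)$. By (R1) and the Cauchy–Schwarz inequality their contribution is negligible. $\square$

## 5. The weights near a critical point

The following lemma extends Example 2 to arbitrary critical points. Its proof uses standard stationary phase arguments; compare Chapter VIII of Stein (1993). Write

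$$M_{\omega,\tau}(s)=\int e^{i\omega\varrho(s+\tau w)}\varphi(w)\,dw .$$

**Lemma 5.1.** *Suppose (R1) and (R2) hold, and let $K>0$. There are $c,\tau_*>0$ such that, for $0<\tau\le\tau_*$ and $0\le\omega\le\tau^{-K}$,*

$$\int_{s_0-1}^{s_0+1}|M_{\omega,\tau}(s)|^2\,ds\ge\frac c{1+\omega\tau}.$$

*Proof.* We may take $s_0=0$ and $\varrho(0)=0$. For $|s|\le1$, Taylor's formula gives $E|\varrho(s+\tau W)-\varrho(s)|\le C_*\tau(|s|+\tau)$ for some $C_*$. Hence

$$|M_{\omega,\tau}(s)|\ge1-C_*\omega\tau(|s|+\tau).$$

If $\omega\tau^2\le1/(4C_*)$, the right side is at least $1/2$ for $|s|\le\min\{1,1/(4C_*\omega\tau)\}$, and the claim follows. For $\omega\tau^2>1/(4C_*)$, the substitution $s=\tau y$ shows that it is enough to prove

$$\int_{-1}^1|M_{\omega,\tau}(\tau y)|^2\,dy\ge\frac c{1+\omega\tau^2}. \tag{5.1}$$

If all derivatives of $\varrho$ vanish at zero, then $E|\varrho(\tau(y+W))|=O(\tau^{K+1})$ for $|y|\le1$. So $M_{\omega,\tau}(\tau y)=1+O(\tau)$, and (5.1) holds.

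Otherwise $\varrho(x)=a\,v(x)^k$ near zero, where $k\ge2$, $a\ne0$, and $v$ is smooth with $v(0)=0$ and $v'(0)=1$. Let $x(v)$ be the local inverse. Choose a smooth function $\zeta$ with values in $[0,1]$, equal to one near zero and supported in a small interval on which $1/2\le x'\le2$. In

$$M_{\omega,\tau}(\tau y)=\int e^{i\omega\varrho(x)}\tau^{-1}\varphi(x/\tau-y)\,dx$$

insert the cut-off $\zeta(v(x))$ and substitute $x=x(\tau u)$. With $\lambda=a\omega\tau^k$ this gives

$$M_{\omega,\tau}(\tau y)=\int e^{i\lambda u^k}A_{\tau,y}(u)\,du+O(e^{-c/\tau^2}),\qquad A_{\tau,y}(u)=\zeta(\tau u)\,x'(\tau u)\,\varphi\Big(\frac{x(\tau u)}\tau-y\Big).$$

As $\tau\to0$, the functions $A_{\tau,y}$ and $A_{\tau,y}'$ converge in $L_1$ to $\varphi(\cdot-y)$ and $\varphi'(\cdot-y)$, uniformly in $|y|\le1$. This follows by dominated convergence, because $|x(\tau u)|/\tau\ge|u|/2$ on their support.

The functions $E_\pm(u)=\int_0^ue^{\pm iv^k}dv$ are bounded. Integration by parts therefore gives, for every smooth $A$ with $A,A'\in L_1$,

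$$\Big|\int e^{i\lambda u^k}A(u)\,du\Big|\le C(1+|\lambda|)^{-1/k}\big(\|A\|_1+\|A'\|_1\big).$$

Since $|\lambda|$ is at most a power of $1/\tau$, we conclude that, uniformly in $y$ and $\omega$ as $\tau\to0$,

$$M_{\omega,\tau}(\tau y)=G_\lambda(y)+o\big((1+|\lambda|)^{-1/k}\big),\qquad G_\lambda(y)=\int e^{i\lambda u^k}\varphi(u-y)\,du. \tag{5.2}$$

The function $e^{y^2/2}G_\lambda(y)$ is the two-sided Laplace transform of the nonzero function $e^{i\lambda u^k}\varphi(u)$. It is entire and does not vanish identically. So $\int_{-1}^1|G_\lambda|^2$ is positive for every $\lambda$, and it is continuous in $\lambda$. As $\lambda\to\pm\infty$,

$$|\lambda|^{1/k}G_\lambda(y)=-\int E_\pm(|\lambda|^{1/k}u)\,\varphi'(u-y)\,du\ \to\ \big(E_\pm(\infty)-E_\pm(-\infty)\big)\varphi(y)$$

boundedly. The constant on the right has modulus $2\Gamma(1+1/k)$ for even $k$ and $2\Gamma(1+1/k)\cos(\pi/(2k))$ for odd $k$. It is not zero, as $k\ge2$. Hence

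$$\int_{-1}^1|G_\lambda(y)|^2\,dy\ge c(1+|\lambda|)^{-2/k},\qquad\lambda\in\mathbb R.$$

Since $2/k\le1$ and $|\lambda|\le|a|\omega\tau^2$, this and (5.2) imply (5.1). $\square$

We now return to the estimator. Let $E_*$ denote expectation given the training blocks and all the $Z_j$. Under this conditional law the pairs $(W_j,\varepsilon_j)$, $j\in J$, are independent copies of $(W,\varepsilon)$, while $J$, $\hat M_j$, $\hat D$ and $\hat T$ are fixed. For $j\in J$ put

$$U_j=g(Z_j+\sigma W_j),\quad\hat U_j=\hat g(Z_j+\hat\sigma W_j),\quad r_j=r(Z_j),\quad M_j(\omega)=E_*e^{i\omega U_j}.$$

Then $Y_j=U_j+\varepsilon_j$ and $\hat M_j(\omega)=E_*e^{i\omega\hat U_j}$. Note that $N/n\to1$ in probability.

By Proposition 4.1 and (R1), there is a $C$ such that, with $\delta=\delta_n\log^Cn$ and $\nu=\tau_n\log^Cn$, the following holds with probability tending to one: $N\ge n/2$ and, for all $j\in J$,

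$$E_*(U_j-\hat U_j)^2\le\delta^2,\qquad E_*(U_j-r_j)^2\le\nu^2,\qquad E_*(\hat U_j-r_j)^2\le\nu^2. \tag{5.3}$$

We work on this event. It gives, for $\omega\ge0$,

$$|M_j(\omega)-\hat M_j(\omega)|\le\omega\delta,\qquad|\hat M_j(\omega)-e^{i\omega r_j}|\le\omega\nu. \tag{5.4}$$

**Proposition 5.1.** *With probability tending to one, $\hat T\ge\min\{T_n,1/(2\nu)\}$. If (R2) holds, then $P(\hat T=T_n)\to1$.*

*Proof.* By (5.4), $\hat D(\omega)\ge1/4$ for $\omega\le1/(2\nu)$. This proves the first claim.

Assume (R2), and let $D_N=N^{-1}\sum_{j\in J}|M_j|^2$. We have $M_j(\omega)=M_{\omega,\tau}(\alpha+\beta Z_j)$. Given the training blocks and $J$, the variables $\alpha+\beta Z_j$, $j\in J$, are independent. Their law is $N(0,1-\tau^2)$ truncated to an interval that contains $[s_0-1,s_0+1]$. Lemma 5.1 with $K=1/\kappa$ shows that the conditional mean of $D_N(\omega)$ is at least

$$\frac c{1+\omega\tau_n}\ge n^{-1/3},\qquad0\le\omega\le T_n.$$

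The summands lie in $[0,1]$. By Chernoff's bound, $D_N(\omega)$ falls below half its mean with probability at most $\exp(-Nn^{-1/3}/8)$. Apply this on a grid of mesh $1/n$. By (5.3), $D_N$ is Lipschitz with constant $2\nu$. Hence, with probability tending to one, $D_N(\omega)\ge c/(1+\omega\tau_n)$ on all of $[0,T_n]$.

Finally, $\hat D^{1/2}\ge D_N^{1/2}-\omega\delta$ by (5.4). For $\omega\le T_n$,

$$\omega\delta(1+\omega\tau_n)^{1/2}\le T_n\delta+T_n^{3/2}\tau_n^{1/2}\delta=\tilde O\big(n^{-1/6+\kappa/8}+\tau_n^{3/8}\big)=o(1).$$

So $\hat D(\omega)\ge c/(1+\omega\tau_n)$ on $[0,T_n]$, and (2.1) holds with $T=T_n$. $\square$

## 6. Proof of Theorems 2.1 and 2.2

In view of Proposition 5.1, both theorems follow from

$$\sup_{t\in\mathbb R}\big|\hat{\mathbb F}_n(t)-F(t)-\mathbb Z_n(t)\big|\le C\hat T^{-3/2}+o_p(n^{-1/2}). \tag{6.1}$$

By (3.1) and Plancherel's theorem, $\int\omega^2|\chi(\omega)|^2d\omega\le C$. The Cauchy–Schwarz inequality then gives, for $a\ge1$,

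$$\int_a^\infty|\chi|\le Ca^{-1/2},\quad\int_a^\infty\frac{|\chi|}\omega\le Ca^{-3/2},\quad\int_0^a\omega|\chi|\le Ca^{1/2},\quad\int_1^a\omega^{1/2}|\chi|\le C(\log a)^{1/2}. \tag{6.2}$$

Write

$$\mathcal I_a^b[u](t)=-\frac1\pi\int_a^b\operatorname{Im}\big[e^{-i\omega t}u(\omega)\big]\frac{d\omega}\omega .$$

Then $F=1/2+\mathcal I_0^\infty[\chi]$, and $\hat{\mathbb F}_n(t)=1/2+\mathcal I_0^{\hat T}[\hat\chi](t+\hat b)$ for $|t|\le n$. We split the frequencies at $\Omega=\tau_n^{-1/2}$. Note that $\Omega\nu\to0$ and $\Omega\le\hat T$.

Let $\mathbb F_N$, $\chi_N$ and $\bar\varepsilon_N$ be the empirical distribution function, empirical characteristic function and mean of the errors $\varepsilon_j$, $j\in J$. Put

$$A_j=\frac{\overline{\hat M_j}}{\hat D},\qquad Q=\frac1N\sum_{j\in J}A_jM_j,\qquad b=\frac1N\sum_{j\in J}E_*(U_j-\hat U_j).$$

Then $E_*\hat\chi=\chi Q$ and $Q-1=N^{-1}\sum_jA_j(M_j-\hat M_j)$. By (5.3), $|b|\le\delta$ and

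$$\hat b=b+\bar\varepsilon_N+\frac1N\sum_{j\in J}(U_j-r_j)=b+\bar\varepsilon_N+O_p(\nu n^{-1/2}). \tag{6.3}$$

In particular $\hat b=O_p(\delta)$.

*High frequencies.* By (5.4) and the Cauchy–Schwarz inequality, $|Q-1|\le\omega\delta\hat D^{-1/2}$. With (2.1) and (6.2) this bounds the conditional bias:

$$\int_\Omega^{\hat T}|\chi|\,|Q-1|\,\frac{d\omega}\omega=\tilde O\big(\delta_n(\Omega^{-1/2}+\tau_n^{1/2})\big)=\tilde O(\tau_n^{1/8}n^{-1/2}).$$

Next, $\mathcal I_\Omega^{\hat T}[\hat\chi](t)$ is the average of the conditionally independent variables

$$\eta_j(t)=\mathcal I_\Omega^{\hat T}\big[A_je^{i\omega Y_j}\big](t),\qquad j\in J.$$

The conditional density of $Y_j$ is bounded by $\|f\|_\infty$. Plancherel's theorem and (2.1) thus give

$$\frac1N\sum_{j\in J}E_*\eta_j^2(t)\le\frac CN\sum_{j\in J}\int_\Omega^{\hat T}\frac{|A_j|^2}{\omega^2}\,d\omega=C\int_\Omega^{\hat T}\frac{d\omega}{\omega^2\hat D}=\tilde O(\Omega^{-1}+\tau_n)=\tilde O(\tau_n^{1/2}).$$

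Again by (2.1), $|\eta_j|=\tilde O(T_n)$ and $|\eta_j'|=\tilde O(T_n^2)\le n$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in $[-2n,2n]$. It shows that

$$\sup_{|t|\le2n}\big|\mathcal I_\Omega^{\hat T}[\hat\chi-\chi Q](t)\big|=\tilde O_p\big(\tau_n^{1/4}n^{-1/2}+n^{-2/3}\big).$$

By (6.2), the function $\mathcal I_\Omega^{\hat T}[\chi]$ is Lipschitz with constant $C\Omega^{-1/2}$. A shift by $\hat b$ changes it by $\tilde O_p(\tau_n^{1/8}n^{-1/2})$. Also $|\mathcal I_{\hat T}^\infty[\chi]|\le C\hat T^{-3/2}$. Altogether,

$$\sup_{|t|\le n}\big|\mathcal I_\Omega^{\hat T}[\hat\chi](t+\hat b)-\mathcal I_\Omega^\infty[\chi](t)\big|\le C\hat T^{-3/2}+o_p(n^{-1/2}). \tag{6.4}$$

*Low frequencies.* Let $0<\omega\le\Omega$, and write $\|u\|_\Omega=\int_0^\Omega|u(\omega)|\,d\omega/\omega$. By (5.4), $(1-\omega\nu)^2\le\hat D\le1$ and $|A_je^{i\omega r_j}-1|\le C\omega\nu$. With (5.3) this gives

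$$E_*|A_je^{i\omega U_j}-1|^2+E_*|A_je^{i\omega\hat U_j}-1|^2\le C\omega^2\nu^2. \tag{6.5}$$

The difference

$$\hat\chi-\chi_N=\frac1N\sum_{j\in J}e^{i\omega\varepsilon_j}(A_je^{i\omega U_j}-1)$$

therefore has conditional mean $\chi(Q-1)$ and conditional variance at most $C\omega^2\nu^2/N$. Furthermore, by (5.3), (6.5) and $\delta\le\nu$,

$$Q-1=\frac1N\sum_{j\in J}E_*\Big[A_je^{i\omega\hat U_j}\big(e^{i\omega(U_j-\hat U_j)}-1\big)\Big]=i\omega b+O(\omega^2\nu\delta).$$

Integrating and using (6.2), we obtain

$$\|\hat\chi-\chi_N-i\omega b\chi\|_\Omega=O_p\big(\Omega\nu n^{-1/2}+\Omega^{1/2}\nu\delta\big)=o_p(n^{-1/2}). \tag{6.6}$$

Since $E_*|\chi_N-\chi|\le N^{-1/2}$, it follows that $\int_0^\Omega|\hat\chi-\chi|=O_p(\Omega\delta)$. Hence

$$\|e^{-i\omega\hat b}\hat\chi-\hat\chi+i\omega\hat b\chi\|_\Omega\le\hat b^2\int_0^\Omega\omega|\chi|+|\hat b|\int_0^\Omega|\hat\chi-\chi|=O_p(\Omega\delta^2)=\tilde O_p(n^{-1+3\kappa/4}).$$

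This is $o_p(n^{-1/2})$. Combining it with (6.3) and (6.6) yields

$$\|e^{-i\omega\hat b}\hat\chi-\chi_N+i\omega\bar\varepsilon_N\chi\|_\Omega=o_p(n^{-1/2}).$$

Fourier inversion and (6.2) give $\mathcal I_0^\Omega[-i\omega\chi]=f+O(\Omega^{-1/2})$ uniformly. Therefore

$$\sup_t\big|\mathcal I_0^\Omega[\hat\chi](t+\hat b)-\mathcal I_0^\Omega[\chi_N](t)-f(t)\bar\varepsilon_N\big|=o_p(n^{-1/2}). \tag{6.7}$$

*Conclusion.* By (6.4) and (6.7), uniformly in $|t|\le n$,

$$\hat{\mathbb F}_n(t)=F(t)+\mathcal I_0^\Omega[\chi_N-\chi](t)+f(t)\bar\varepsilon_N+O(\hat T^{-3/2})+o_p(n^{-1/2}).$$

The difference $\mathbb F_N(t)-F(t)-\mathcal I_0^\Omega[\chi_N-\chi](t)$ is the centered average of the variables $k(\Omega(t-\varepsilon_j))$, $j\in J$, where

$$k(x)=\mathbf 1[x\ge0]-\frac12-\frac1\pi\int_0^x\frac{\sin u}u\,du,\qquad|k(x)|\le\frac C{1+|x|}.$$

These variables are bounded and have variance at most $C/\Omega$. By Bernstein's inequality, the difference is $\tilde O_p((n\Omega)^{-1/2})$ uniformly on the grid used above. The bound extends to all $|t|\le n$, since $\mathbb F_N$ is monotone and the other terms are Lipschitz with constant $O(\Omega)$. So $\mathcal I_0^\Omega[\chi_N-\chi]$ may be replaced by $\mathbb F_N-F$.

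It remains to pass from averages over $J$ to $\mathbb Z_n$. Let $J'$ be the set of training indices, the set of trimmed indices, or $J$ itself. Given $J'$, the errors indexed by $J'$ are independent with law $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality and (3.1),

$$\sup_t\Big|\sum_{j\in J'}\big(\mathbf 1[\varepsilon_j\le t]-F(t)+f(t)\varepsilon_j\big)\Big|=O_p(|J'|^{1/2}).$$

The first two sets have size $o_p(n)$. Hence $\mathbb F_N-F+f\bar\varepsilon_N=\mathbb Z_n+o_p(n^{-1/2})$ uniformly, and (6.1) holds for $|t|\le n$.

Finally, $P(\max_j|\varepsilon_j|>n)\le B/n$ and $\sup_{|t|>n}f(t)\le\int_{|y|>n}|f'|\le B/n$. This gives (6.1) for $|t|>n$. $\square$

## 7. Proof of Theorem 2.3

We put a prior on $\theta$ and show that two error densities lead to nearly the same law of the data. The errors are exchanged one at a time, as in Lindeberg's method. Each exchange is controlled through the probability that two posterior draws are close, in the spirit of the leftover hash lemma of Impagliazzo, Levin and Luby (1989).

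*The prior and the densities.* Let $d=p-1$ and $\tau^2=c_1d/n$, with a small $c_1>0$ chosen below. Let

$$\theta=\big((1-\tau^2)^{1/2},\ \tau u\big),$$

where $u$ is uniform on the unit sphere of $\mathbb R^d$. Put $a=\tau n^{-\eta/2}$, and fix an integer $\ell\ge\max\{2,5/\eta\}$.

Choose an infinitely differentiable $\Psi$ supported in $(-1,1)$ with $\Psi^{(\ell-1)}(0)\ne0$. Scale it so that $\psi=\Psi^{(\ell)}$ satisfies $\int\psi'^2\le1$. Set

$$f_0(y)=\frac8{3\pi}(1+y^2)^{-3},\qquad f_1=f_0+\psi_a,\qquad\psi_a(y)=a^{1/2}\psi(y/a).$$

For large $n$, the function $f_1$ is a centered density with $f_0/2\le f_1\le2f_0$. Since $\int\psi_a'^2\le1$ and $\psi_a$ is supported in $[-1,1]$, both densities lie in $\mathscr F_{B_0}$ for an absolute $B_0$. Their distribution functions differ at zero by

$$a^{3/2}|\Psi^{(\ell-1)}(0)|>2n^{-3(1-\gamma)/4-\eta}.$$

Let $Q_j$ be the law of the data when $\theta$ is drawn from the prior, the first $j$ errors have density $f_1$, and the others have density $f_0$. By the usual two-hypotheses argument it suffices to show that $\|Q_n-Q_0\|_1\to0$. We shall prove that $\|Q_j-Q_{j-1}\|_1=o(1/n)$ uniformly in $j$.

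*One exchange.* Let $\mathcal D$ denote the data without the $j$-th observation. The law of $(\theta,\mathcal D,X_j)$ is the same in the constructions of $Q_{j-1}$ and $Q_j$, and $X_j$ is independent of $(\theta,\mathcal D)$. The two conditional densities of $Y_j$ given $(\mathcal D,X_j)$ differ by

$$\Lambda(y)=E\big[\psi_a(y-\varrho(\theta^\top X_j))\mid\mathcal D,X_j\big].$$

Splitting the integral at $|y|=n^2$ gives

$$\|Q_j-Q_{j-1}\|_1=E\int|\Lambda|\le2n\Big(E\int\Lambda^2\Big)^{1/2}+\|\psi_a\|_1\,P(|\varrho(S)|>n^2-1).$$

The last term is $O(n^{-4})$. Let $\theta'$ be a second draw from the posterior given $\mathcal D$, conditionally independent of $(\theta,X_j)$. With $R(y)=\int\psi_a(x)\psi_a(x+y)\,dx$, it remains to show that

$$E\int\Lambda^2=E\,R\big(\varrho(\theta^\top X_j)-\varrho(\theta'^\top X_j)\big)=o(n^{-4}). \tag{7.1}$$

Note that $|R|\le1$ for large $n$.

*Two posterior draws are rarely close.* For $f=f_0$ or $f=f_1$ we have $f(y-x)/f(y)\le32(1+x^2)^3$. Hence

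$$\int\frac{(f(y-x)-f(y))^2}{f(y)}\,dy\le x^2\int_0^1\!\!\int\frac{f'(y-tx)^2}{f(y)}\,dy\,dt\le32B_0\,x^2(1+x^2)^3.$$

Let $e_1$ be the first unit vector, so that $\|\theta-e_1\|\le2\tau$. Take $x=\varrho(\theta^\top X)-\varrho(e_1^\top X)$ and average over $X$. By (R1), the chi-square divergence of the law of one observation under $\theta$ from its law under $e_1$ is at most $C\tau^2$, where $C$ depends only on $\varrho$.

Compare the law of $(\theta,\mathcal D,\theta')$ with a reference law. Under the latter, $\theta$ has the same prior, $\mathcal D$ is generated with $e_1$ in place of $\theta$, and $\theta'$ is produced from $\mathcal D$ by the same kernel. The likelihood ratio has second moment at most $e^{Cn\tau^2}=e^{Cc_1d}$.

Under the reference law, $\theta$ and $\theta'$ are independent. The event $\|\theta-\theta'\|\le\tau/2$ confines $u$ to a cap $\{u^\top u'\ge7/8\}$, whose measure is at most $\exp(-d(7/8)^2/2)\le e^{-d/3}$. With $c_1=1/(6C)$, the Cauchy–Schwarz inequality gives

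$$P(\|\theta-\theta'\|\le\tau/2)\le e^{-d/12}=o(n^{-4}). \tag{7.2}$$

*Separated draws contribute little.* Fix $\theta,\theta'$ with $\tau/2<\|\theta-\theta'\|\le2\tau$. Put $S=\theta^\top X_j$, $S'=\theta'^\top X_j$ and $\rho=\theta^\top\theta'$. Given $S'=s$, the variable $S$ is normal with mean $\rho s$ and variance $v^2=1-\rho^2\ge\tau^2/8$. The event $|S'|>4(\log n)^{1/2}$ has probability at most $2n^{-8}$, so let $|s|\le4(\log n)^{1/2}$.

By (R3) the link is strictly monotone. By (R1) and (R3), $1/|\varrho'|$ and each derivative of $\varrho$ are bounded by $n^{o(1)}$ on $[s-1,s+1]$, uniformly in $s$. Since $a$ tends to zero at a polynomial rate, the function

$$x(y)=\varrho^{-1}(\varrho(s)+y),\qquad|y|\le2a,$$

takes values in this interval, and each of its derivatives is bounded by $n^{o(1)}$. On $[-2a,2a]$, the conditional density of $\varrho(S)-\varrho(s)$ is

$$H(y)=\frac1v\,\varphi\Big(\frac{x(y)-\rho s}v\Big)|x'(y)|.$$

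It satisfies $|H^{(2\ell)}|\le n^{o(1)}\tau^{-2\ell-1}$ there.

We have $R(y)=(-1)^\ell a^2K^{(2\ell)}(y/a)$, where $K(y)=\int\Psi(x)\Psi(x+y)\,dx$ is smooth and supported in $(-2,2)$. Integrating by parts $2\ell$ times gives

$$\Big|\int RH\Big|\le\|K\|_1\,a^{2\ell+3}\,\tau^{-2\ell-1}\,n^{o(1)}\le n^{-\ell\eta+o(1)}\le n^{-5+o(1)}.$$

This bound and (7.2) prove (7.1), uniformly in $j$. $\square$
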